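# A Short Convergence Proof for Risk-Sensitive Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk-sensitive Q-learning algorithm of Mihatsch and Neuneier gives different weights to positive and negative temporal differences. Its convergence is usually deduced from a general theorem on asynchronous stochastic approximation, and most of the work lies in the proof of that theorem.

We give a direct proof under the same hypotheses. We evaluate the noise *at the optimal Q-function*, where it forms a convergent series, and add the *tail* of this series to the error. The noise then cancels, and each update becomes a convex combination of two numbers. A few deterministic lines finish the argument. The only theorems quoted are Banach's fixed point theorem and the convergence of martingales with bounded second moments.

**Keywords:** reinforcement learning, risk-sensitive control, Q-learning, temporal differences, stochastic approximation

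## 1. Introduction

A learning agent can be made cautious by letting it react more strongly to disappointments than to pleasant surprises. Mihatsch and Neuneier (2002) built a theory of risk-sensitive control on this idea. Their main result (Theorem 8, with Theorem 7 as a special case) says that the resulting Q-learning algorithm converges with probability one to the risk-sensitive optimal Q-function. We give a simpler proof of this result.

The established approach is to write the algorithm as a noisy iteration of a maximum norm contraction and invoke Proposition 4.4 of Bertsekas and Tsitsiklis (1996). This is the original proof. Shen, Tobia, Sommer, and Obermayer (2014) follow it for more general transformations, and Luo and Delage (2026) appeal to the same theory. The reduction is short, but the proposition takes several pages to prove.

A second approach, developed for risk-neutral Q-learning, replays the observed transitions in an auxiliary decision problem (Watkins & Dayan, 1992; Regehr & Ayoub, 2021). It requires an analysis of that problem and still relies on a scalar stochastic approximation theorem.

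Our proof consists of one change of variables. Let $r_t$ be the sum of all the increments that the algorithm would compute from time $t$ on if its table were held at the optimum $Q^*$. This is the tail of a convergent martingale series, so $r_t\to0$. The corrected error $Q_t-Q^*+r_t$ obeys an averaging recursion which can be analyzed without probability.

The ingredients have a history. Comparing a learning process with updates made at its fixed point is central to Szepesvári and Littman (1999) and Wainwright (2019). Adding a tail sum of the noise to the iterate is the perturbed state method of stochastic approximation (see Kushner & Yin, 2003). Reducing almost sure convergence to a statement about real sequences goes back at least to Derman and Sacks (1959). The use of difference quotients, and the contraction by which we construct $Q^*$, come from Mihatsch and Neuneier (2002) and are proved again here. Our contribution is to combine these ideas so that the general convergence theory is no longer needed.

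Section 2 describes the model and the algorithm, and Section 3 examines the existing proofs. Section 4 gives a deterministic convergence criterion, from which Section 5 obtains the main theorem. Section 6 concludes. The proofs are collected in the appendix.

In summary, the paper offers

1. a complete proof of convergence for risk-sensitive Q-learning and TD(0), including the existence and optimality of the limit,
2. which quotes no stochastic approximation theorem and needs no averaged noise process, rescaling, or induction over shrinking boxes, and
3. which uses probability only once, to show that a series not involving the iterates converges.

## 2. Risk-sensitive control and learning

Let $S$ be a finite set of states, and let $U(i)$ be the finite nonempty set of actions available in state $i$. Write $A$ for the set of pairs $x=(i,u)$ with $u\in U(i)$. From the pair $x$ the system moves to state $j$ with probability $p_{xj}$ and pays the reward $g_{xj}$. The discount factor is $\gamma\in[0,1)$, and $\|\cdot\|$ is the maximum norm.

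Fix a risk parameter $\kappa\in(-1,1)$ and put

$$
\mathcal X(d)=d-\kappa|d|,\qquad c=1-|\kappa|>0. \tag{1}
$$

This continuous function has slope $1-\kappa$ for $d>0$ and slope $1+\kappa$ for $d<0$. Hence all its difference quotients lie in $[c,2]$.

We recall the definitions of Mihatsch and Neuneier (2002), omitting the index $\kappa$.

1. The value function $J^\pi$ of a stationary deterministic policy $\pi$ is the solution of
$$
\sum_j p_{xj}\,\mathcal X\big(g_{xj}+\gamma J^\pi(j)-J^\pi(i)\big)=0\qquad\forall i\in S,\ \ x=(i,\pi(i)). \tag{2}
$$
2. The optimal value function is $J^*(i)=\max_\pi J^\pi(i)$.
3. The optimal Q-function $Q^*$ is the solution of
$$
\sum_j p_{xj}\,\mathcal X\big(g_{xj}+\gamma J^*(j)-Q^*(x)\big)=0\qquad\forall x\in A. \tag{3}
$$

For a table $Q\in\mathbb R^A$, denote the temporal difference of the transition from $x$ to $j$ by

$$
d_{xj}(Q)=g_{xj}+\gamma\max_{v\in U(j)}Q(j,v)-Q(x).
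$$

The following facts are due to the same authors. We include a short proof so that nothing depends on their lemmas.

**Theorem 1** (*optimal Q-function*). *Equations (2) and (3) have unique solutions, and $Q^*$ is the unique solution of*

$$
\sum_j p_{xj}\,\mathcal X\big(d_{xj}(Q)\big)=0\qquad\forall x\in A. \tag{4}
$$

The learning algorithm starts from an arbitrary table $Q_0$. At time $t$ it tries a pair $x_t$, observes a successor state $j_t$, and sets

$$
Q_{t+1}(x)=Q_t(x)+\sigma_t(x)\,\mathcal X\big(d_{xj_t}(Q_t)\big)\qquad\forall x\in A. \tag{5}
$$

The stepsizes $\sigma_t(x)$ are nonnegative and vanish for $x\ne x_t$. Along a single trajectory, $x_t=(i_t,u_t)$ and $j_t=i_{t+1}$.

As usual, the pair and the stepsize may depend on the past in any way, but they are chosen before the successor is seen. Formally, there is a filtration $(\mathcal F_t)$ such that $x_t$ and $\sigma_t$ are $\mathcal F_t$-measurable, $j_t$ is $\mathcal F_{t+1}$-measurable, and

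$$
P(j_t=j\mid\mathcal F_t)=p_{x_tj}. \tag{6}
$$

## 3. Convergence proofs based on averaged noise

The original proof splits the increment in (5) into its conditional mean and a noise term $\omega_t$, which depends on $Q_t$. The general theorem applied to this splitting goes back to Tsitsiklis (1994); see Light (2024) for a recent exposition. Its proof has three stages.

1. A supermartingale argument shows that *averaged noise* processes
$$
W_{t+1}(x)=(1-\sigma_t(x))W_t(x)+\sigma_t(x)\omega_t(x) \tag{7}
$$
tend to zero when the conditional variances are bounded.
2. The variance bound for $\omega_t$ grows with $\|Q_t\|$, so the iterates must be shown to be bounded. This is done by rescaling the noise with a running bound on the iterates and applying the first stage.
3. The iterates are confined to successively smaller boxes. For each box, (7) is restarted and the iterates are enclosed between comparison sequences.

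Related proofs shorten or rearrange these stages. Jaakkola, Jordan, and Singh (1994) and Szepesvári and Littman (1999) use a scalar convergence theorem together with a rescaling lemma. For risk-neutral Q-learning with bounded rewards, boundedness can be checked directly (Gosavi, 2006). Belomestny et al. (2026), also in the risk-neutral case, start from martingale convergence as we do, and then transfer it to the weighted sums that solve the noise recursion. Chandak (2026), following Bravo and Cominetti (2024), subtracts the averaged noise from the iterates. He obtains finite-time bounds when all coordinates share a prescribed stepsize.

These convergence arguments all need an auxiliary recursion such as (7) and a result controlling it. We use the tail of a convergent series instead, which tends to zero by definition. This removes the first stage, apart from the martingale convergence theorem itself. The second stage becomes a one-line induction, and the third becomes a single inequality for a limit superior.

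## 4. A deterministic convergence criterion

Define the noise at the optimum by

$$
w_t(x)=\mathcal X\big(d_{xj_t}(Q^*)\big). \tag{8}
$$

It is a function of $x$ and $j_t$ alone, so it takes only finitely many values. The next theorem concerns fixed sequences of states and stepsizes and makes no probabilistic assumption.

**Theorem 2** (*pathwise convergence*). *Suppose that, for every $x\in A$,*

$$
\sigma_t(x)\to0,\qquad \sum_t\sigma_t(x)=\infty,\qquad \sum_t\sigma_t(x)w_t(x)\ \text{ converges}. \tag{9}
$$

*Then the iterates (5) converge to $Q^*$ from every initial table.*

The proof studies the corrected error

$$
z_t(x)=Q_t(x)-Q^*(x)+\sum_{s\ge t}\sigma_s(x)w_s(x).
$$

Its increment is the difference between the updates computed at $Q_t$ and at $Q^*$ *from the same transition*. Such a difference pulls $z_t(x)$ towards a number of modulus at most $\gamma\|z_t\|+o(1)$. The strength of the pull depends on the successor state, and $z_t$ depends on the whole future. Neither dependence matters, because we take no expectations of these quantities.

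*Example 1.* Take two states, one action, and $\gamma=0$. The successor is chosen by a fair coin. Entering the first state pays $1$, and entering the second pays $-1$. Equation (4) gives $Q^*\equiv-\kappa$, and so $w_t(x)=\pm(1-\kappa^2)$. The last condition in (9) therefore asks that the series $\sum_t\pm\sigma_t(x)$ converge, with signs given by the coin.

## 5. Convergence with probability one

Equation (4) says that the noise (8) has conditional mean zero at the pair being updated. For square summable stepsizes, the series in (9) therefore converges almost surely. This gives Theorems 7 and 8 of Mihatsch and Neuneier (2002).

**Theorem 3** (*convergence*). *Let $\kappa\in(-1,1)$, and consider algorithm (5) under the sampling rule (6). Suppose that, with probability one,*

$$
\sum_t\sigma_t(x)=\infty,\qquad\sum_t\sigma_t(x)^2<\infty\qquad\forall x\in A. \tag{10}
$$

*Then $Q_t\to Q^*$ with probability one. In particular, risk-sensitive TD(0), which is the case $U(i)=\{\pi(i)\}$, converges to $J^\pi$ with probability one.*

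The stepsizes may be random and may exceed one, and the sums of their squares need not have a deterministic bound. Nothing is assumed about the relative frequency with which different pairs are visited.

## 6. Conclusion and future work

The convergence of risk-sensitive Q-learning follows from two facts. The updates computed at the optimum form a convergent series, and the error corrected by the tail of this series evolves by averaging.

The proof uses only that the difference quotients of $\mathcal X$ lie between two positive constants. It therefore also covers the transformations considered by Shen et al. (2014), with the constant $2$ replaced by the upper bound on their quotients.

Two directions remain for this method.

1. For transformations that flatten out, the effective stepsizes in the proof need not have a divergent sum.
2. For undiscounted problems, a single sampled transition no longer supplies the factor $\gamma<1$.

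## Appendix

We quote two standard results. A contraction of $\mathbb R^A$ has exactly one fixed point (Banach). A real martingale $(M_n)$ with $\sup_nE[M_n^2]<\infty$ converges almost surely to a finite limit (Williams, 1991, Section 12.1).

### A.1. A preliminary lemma

**Lemma 1.** *For all tables $Q,Q'$ and all $x\in A$, $j\in S$, there are numbers $\xi\in[c,2]$ and $y$ with $|y|\le\gamma\|Q-Q'\|$ such that*

$$
\mathcal X\big(d_{xj}(Q)\big)-\mathcal X\big(d_{xj}(Q')\big)=\xi\,\big(y-(Q-Q')(x)\big).
$$

**Proof:** Put $y=\gamma\max_vQ(j,v)-\gamma\max_vQ'(j,v)$. Then $|y|\le\gamma\|Q-Q'\|$ and $d_{xj}(Q)-d_{xj}(Q')=y-(Q-Q')(x)$. Let $\xi$ be the difference quotient of $\mathcal X$ between these two temporal differences, or $\xi=c$ if they coincide. □

### A.2. Proof of Theorem 1 (optimal Q-function)

Let $N[Q](x)=Q(x)+\frac12\sum_jp_{xj}\mathcal X(d_{xj}(Q))$. By Lemma 1,

$$
N[Q](x)-N[Q'](x)=\sum_jp_{xj}\Big[\big(1-\tfrac{\xi_j}2\big)(Q-Q')(x)+\tfrac{\xi_j}2\,y_j\Big].
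$$

Each bracket has modulus at most $\big(1-\frac c2(1-\gamma)\big)\|Q-Q'\|$. Thus $N$ is a contraction, and (4) has a unique solution $Q^\circ$. Applied to the action sets $\{\pi(i)\}$, this also shows that (2) has a unique solution.

We claim that $V(i)=\max_uQ^\circ(i,u)$ equals $J^*(i)$. If $\pi$ selects maximizing actions, then $V$ solves (2), so $V=J^\pi$. Now let $\pi$ be arbitrary, and suppose that $J^\pi-V$ has a positive maximum $m$, attained at $i$. For $x=(i,\pi(i))$ and every $j$,

$$
g_{xj}+\gamma J^\pi(j)-J^\pi(i)\le g_{xj}+\gamma V(j)-V(i)-(1-\gamma)m<d_{xj}(Q^\circ).
$$

Applying the strictly increasing function $\mathcal X$ and averaging with the weights $p_{xj}$ gives $0<0$. Hence $J^\pi\le V$, which proves the claim.

Since $V=J^*$, the table $Q^\circ$ solves (3). It is the only solution, because the left side of (3) is strictly decreasing in the unknown $Q^*(x)$. □

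### A.3. Proof of Theorem 2 (pathwise convergence)

Put

$$
r_t(x)=\sum_{s\ge t}\sigma_s(x)w_s(x),\qquad z_t=Q_t-Q^*+r_t.
$$

By (9), $r_t\to0$, so it suffices to show that $z_t\to0$. Equations (5) and (8) give

$$
z_{t+1}(x)-z_t(x)=\sigma_t(x)\Big[\mathcal X\big(d_{xj_t}(Q_t)\big)-\mathcal X\big(d_{xj_t}(Q^*)\big)\Big].
$$

Since $Q_t-Q^*=z_t-r_t$, Lemma 1 writes the bracket as $\xi_t(x)\big(y_t(x)+r_t(x)-z_t(x)\big)$. With $a_t(x)=\sigma_t(x)\xi_t(x)$ and $b_t=y_t+r_t$, we obtain

$$
z_{t+1}(x)=(1-a_t(x))\,z_t(x)+a_t(x)\,b_t(x),\qquad \|b_t\|\le\gamma\|z_t\|+2\|r_t\|. \tag{11}
$$

Because $c\le\xi_t(x)\le2$, condition (9) implies that $\sum_ta_t(x)=\infty$ and that all $a_t(x)$ lie in $[0,1]$ from some time $T$ on.

Choose $B\ge\|z_T\|$ with $\gamma B+2\sup_t\|r_t\|\le B$. By (11) and induction, $\|z_t\|\le B$ for all $t\ge T$. Thus $L=\limsup_t\|z_t\|$ is finite.

Let $\beta>\gamma L$. For all large $t$ we have $\|b_t\|\le\beta$, and hence

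$$
|z_{t+1}(x)|-\beta\le(1-a_t(x))\,\big(|z_t(x)|-\beta\big).
$$

Iterate this inequality. The factors $1-a_t(x)$ are nonnegative, and their product tends to zero because $\sum_ta_t(x)=\infty$. Therefore $\limsup_t|z_t(x)|\le\beta$ for each of the finitely many $x$, that is, $L\le\beta$. Letting $\beta\downarrow\gamma L$ gives $L\le\gamma L$, so $L=0$. □

### A.4. Proof of Theorem 3 (convergence)

We check that (9) holds almost surely. Its first two conditions follow from (10). For the third, fix $x\in A$ and a positive integer $K$, and let

$$
\tau_t=\sigma_t(x)\,\mathbf 1\Big\{\sum_{s\le t}\sigma_s(x)^2\le K\Big\},\qquad M_n=\sum_{t<n}\tau_t\,w_t(x).
$$

The variable $\tau_t$ is $\mathcal F_t$-measurable and vanishes unless $x_t=x$. Moreover, $\sum_t\tau_t^2\le K$. By (6) and (4),

$$
E[\tau_tw_t(x)\mid\mathcal F_t]=\tau_t\sum_jp_{xj}\,\mathcal X\big(d_{xj}(Q^*)\big)=0.
$$

So $(M_n)$ is a martingale, and orthogonality of its increments gives

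$$
E[M_n^2]=E\Big[\sum_{t<n}\tau_t^2\,w_t(x)^2\Big]\le K\max_j\mathcal X\big(d_{xj}(Q^*)\big)^2.
$$

Hence, almost surely, $M_n$ converges for all of the countably many choices of $x$ and $K$. On a path satisfying (10), any $K\ge\sum_t\sigma_t(x)^2$ gives $\tau_t=\sigma_t(x)$ for all $t$. Thus (9) holds almost surely, and Theorem 2 yields $Q_t\to Q^*$.

Finally, if $U(i)=\{\pi(i)\}$ for all $i$, then (4) coincides with (2), so the limit is $J^\pi$. □
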